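# The Price of Setwise Independence: Sharp Bounds for Ranking from Unordered Top-$J$ Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

SetRank compares each clicked item with the whole set of unobserved items and treats these comparisons as independent. It was designed to remove the inconsistency of pairwise independence. We determine how much of that inconsistency can be removed when the clicks are the top $J$ items of a random ranking. Let $d$ be the expected number of clicks that change when the ranking is redrawn. For every distribution over rankings, the setwise likelihood has total mass at most $e^{-(d-1)/2}$. This bound is best possible for every $d\ge1$, and its pairwise counterpart is $e^{-d^2/4+O(d)}$. We then optimize both the loss and the noise, over regular exchangeable additive noise. We ask by what factor two weak effects must differ to be ordered correctly from unlimited data, when some items may be certain or impossible clicks and certain clicks incur no loss. As the numbers of clicked and unobserved items grow, the optimal factor tends to an explicit constant $\Lambda_*\approx1.2337$ for setwise losses, and to $3/2$ for pairwise losses and for SetRank itself. Under SetRank's own generative model, the optimal factor grows like $\log J$, and no setwise loss improves on the pairwise logistic loss.

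## Introduction

Implicit feedback divides the items into a positive set and an unobserved set, and gives no order within either. Tractable ranking objectives are usually obtained by breaking this observation into simpler comparisons and multiplying their probabilities. The pairwise approach BPR (Rendle et al. 2009) uses one comparison for each positive item and each unobserved item. Wang et al. (2020) pointed out that these comparisons are dependent, and proposed SetRank, which uses one comparison between each positive item and the entire unobserved set. They argue that this weaker assumption avoids the inconsistency. Adapting the listwise analysis of Wu, Hsieh, and Sharpnack (2018), they identify their product with the law of the first $J$ finishers in a race of exponential clocks, and derive excess risk bounds from this identity. The same loss is used in retrieval under the name decoupled softmax (Gupta et al. 2024).

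The identity, which is their Theorem 1, is incorrect. With three equal clocks, a given pair finishes first with probability $1/3$, while the product is $1/4$. The correct probability is a known sum over orders, or a one-dimensional integral (Kalbfleisch and Prentice 1973; Khetan and Oh 2016; Ma et al. 2021). However, this only concerns one noise law and one loss. A different preference model might make the setwise comparisons nearly independent, and a different setwise loss might compensate for their dependence.

The closest earlier results concern pairwise rank-breaking. Azari Soufiani et al. (2013; 2014) and Zhao and Xia (2018) characterize the consistent breakings for moment and composite likelihood estimators, under the Plackett–Luce model and under classes of independent symmetric noise. Khetan and Oh (2016) restore consistency under Plackett–Luce by keeping each tied group together. These results fix the form of the estimator and decide whether it is consistent. We are not aware of earlier bounds for the setwise product under arbitrary preferences, or of an optimal error over all losses and noise laws.

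Our contributions are as follows.

- We find the exact limit of setwise independence over all distributions of rankings. It holds only if at most one click is random. The smallest possible loss of log-mass is $(d-1)/2$ for $d\ge1$, against $d^2/4+O(d)$ for pairwise independence.
- We prove a lower bound for all setwise losses that vanish on certain clicks, without convexity or smoothness, under every regular exchangeable noise. It applies as soon as there are three positive and two unobserved items, some of which may be certain or impossible clicks.
- For weak effects in the same setting, we construct a noise law and a loss that match the lower bound as both numbers of items grow. We also find the exact optimum under the exponential race at every size.

## Limits of Setwise Ranking

### Problem Formulation

Consider one user and $M=J+K$ items, where $J,K\ge1$. A *preference model* is any probability distribution over strict rankings $\succ$ of the items. The observed positive set $S$ consists of the top $J$ items. For a set $P$ of size $J$ with complement $O$, define

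$$
p(P)=\Pr(S=P),\qquad q(P)=\prod_{j\in P}\Pr(j\succ O),\qquad q_{\rm pair}(P)=\prod_{j\in P}\prod_{k\in O}\Pr(j\succ k),
$$

where $j\succ O$ means that $j$ is above every item of $O$. Setwise independence would give $p=q$. For exponential clocks with rates $w_l$, we have $\Pr(j\succ O)=w_j/(w_j+\sum_{k\in O}w_k)$, so $q$ is the SetRank likelihood. Write $Z=\sum_Pq(P)$ and $Z_{\rm pair}=\sum_Pq_{\rm pair}(P)$ for the total masses.

Deterministic feedback satisfies both independence assumptions, so any bound must involve the amount of randomness. With $\pi_l=\Pr(l\in S)$ and $S'$ an independent copy of $S$, we use

$$
d=\mathbb E|S\setminus S'|=\sum_l\pi_l(1-\pi_l)=J-\sum_l\pi_l^2 .
$$

If every $\pi_l\le\epsilon$, then $d\ge(1-\epsilon)J$.

### Optimization Criterion

Missing mass does not by itself make an estimator wrong, since a constant factor does not move a maximizer. We therefore also measure errors of estimation directly.

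**Noise.** Item $l$ has utility $x_l+\xi_l$, where $\xi$ is an exchangeable vector with a joint density. The exponential race is the case of independent Gumbel noise, with $x_l=\log w_l$. In the notation of Wang et al., $x_l=\log\phi(X_{il})$. We allow $x_l=+\infty$ for a certain click and $x_l=-\infty$ for an impossible one.

**Losses.** A *setwise loss* has the form

$$
\sum_{j\in P}\ell(x_j;x_O),
$$

where $\ell$ is real-valued, is symmetric in the entries of $x_O$, and satisfies $\ell(+\infty;\cdot)=0$. It may depend on $J$, $K$ and the noise law. It is *pairwise* if $\ell(x_j;x_O)=\sum_{k\in O}\ell_2(x_j,x_k)$ with $\ell_2(+\infty,\cdot)=\ell_2(\cdot,-\infty)=0$. SetRank has $\ell=\log(1+\sum_{k\in O}e^{x_k-x_j})$, and BPR has $\ell_2=\log(1+e^{x_k-x_j})$.

**Distortion.** For $1\le a\le J$ and $1\le b\le K$, the *probe* $(a,b,\theta)$ has $J-a$ certain items and $K-b$ impossible items. The remaining $a+b$ items compete for $a$ clicks. One of them, the target, has score $\theta$, and the others have score $0$. The learner knows all scores except the target's, and minimizes the expected loss over a candidate score $t\in[-1,1]$.

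A loss *resolves* the ratio $\Lambda\ge1$ if, for some $\theta_0>0$:

- minimizers exist in all probes with $0<\theta<\theta_0$; and
- whenever $\theta_0>\theta>\Lambda\theta'>0$, every minimizer in any probe $(a,b,\theta)$ exceeds every minimizer in any probe $(a',b',\theta')$.

The *distortion* of the loss is the infimum of the ratios it resolves. Thus, if two items are learned from two groups of users, distortion $\Lambda$ means that an effect almost $\Lambda$ times larger can fail to be ranked higher, even with unlimited data.

Let $\rho_{a,b}(\theta)$ be the probability that the target is clicked. The noise is *regular* if each $\rho_{a,b}$ has a finite positive derivative at zero. This includes all i.i.d. noise with a bounded density. Under regular noise the exact likelihood has distortion $1$, because its maximizers solve $\rho_{a,b}(t)=\rho_{a,b}(\theta)$. Any larger distortion is therefore due to the form of the loss.

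### Construction

Define the normalized odds of the target and their slope by

$$
\omega_{a,b}(\theta)=\frac{b\,\rho_{a,b}(\theta)}{a\,(1-\rho_{a,b}(\theta))},\qquad \kappa_{a,b}=(\log\omega_{a,b})'(0).
$$

Exchangeability gives $\omega_{a,b}(0)=1$.

**The noise.** Put $c(u)=1/[9(1-u)^9(1+9u)]$, and let $u_*$ solve

$$
(1+c(u))\,\bigl(1+c(u)(1-u)^2(1+2u)\bigr)=\tfrac32. \tag{1}
$$

The left side is increasing on $(0,1)$. It equals $1.4989\ldots$ at $0.169$ and $1.5027\ldots$ at $0.170$. Hence $0.169<u_*<0.170$, and $c_*=c(u_*)$ lies in $(0.233,0.235)$. Set $\Lambda_*=1+c_*\approx1.2337$. With $\sigma$ the sigmoid function, we use i.i.d. noise with distribution function

$$
F_*(z)=\sigma\bigl(\sigma^{-1}(u_*)+z+c_*\max\{z,0\}\bigr). \tag{2}
$$

This is a logistic law whose scale changes at one quantile. Plain logistic noise corresponds to Pareto sampling (Rosén 1997).

**The loss.** Given a regular noise law, choose a positive continuous function $\beta$ on $[0,K]$ with $\beta(b)=\min_a\kappa_{a,b}$ for $b=1,\dots,K$. Let

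$$
\ell(x_j;x_O)=\log\Bigl(1+\sum_{k\in O}e^{\beta(n_j)(x_k-x_j)}\Bigr),\qquad n_j=\sum_{k\in O}\min\{1,(2-x_j+x_k)_+\}. \tag{3}
$$

This is SetRank with a temperature that depends on the number of close competitors.

### Theoretical Analysis

We first bound how nearly setwise independence can hold.

**Theorem 1.** *Every preference model satisfies*

$$
Z\le\min\{1,\ e^{-(d-1)/2}\}.
$$

*Consequently, $\|p-q\|_1\ge1-e^{-(d-1)/2}$ and $\sum_Pp(P)\log\frac{p(P)}{q(P)}\ge(d-1)/2$.*

*For each $d_0\ge1$, over all $J$, $K$ and all models with $d\ge d_0$,*

$$
\sup Z=e^{-(d_0-1)/2},\qquad \inf\|p-q\|_1=1-e^{-(d_0-1)/2}.
$$

*Both values are approached by models with independent utilities and $J/K\to0$.*

Next we identify the exact cases, and bound the mass when no item is popular.

**Theorem 2.** *(i) We have $p=q$ if and only if $Z=1$, if and only if the top-$J$ set or the top-$(J-1)$ set is deterministic.*

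*(ii) If every $\pi_l\le\epsilon$, then*

$$
Z\le\frac1{J!}\prod_{i=1}^{J-1}(1+i\epsilon).
$$

*Equality is attained with $M=J/\epsilon$ whenever $1/\epsilon\ge2$ is an integer.*

In particular, for $J\ge2$ the SetRank product is never a probability distribution on $J$-sets. The hypothesis of the excess risk theorems of Wang et al., that the data are drawn from this product, cannot hold as written. Their claim that setwise independence is the milder assumption does have a precise form.

**Theorem 3.** *Every preference model satisfies $Z_{\rm pair}\le\exp(-d^2/4+\sqrt e\,d)$. Over all $J$, $K$ and all models with $d\ge d_0\ge 0$, the supremum of $Z_{\rm pair}$ is at least $\exp(-(d_0/2+1)^2)$.*

So passing from pairs to sets reduces the unavoidable loss of log-mass from quadratic to linear, and no further. We now turn to estimation.

**Theorem 4.** *(i) If $J\ge3$ and $K\ge2$, every setwise loss has distortion greater than $1.017$ under every regular noise.*

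*(ii) As $J,K\to\infty$, the infimum of the distortion over all regular noise laws and all setwise losses tends to $\Lambda_*$. The noise (2) with the loss (3) has distortion at most $\Lambda_*$ for all $J,K$.*

*(iii) If the loss must be pairwise, or must be the SetRank loss, the corresponding limit is $3/2$. It is attained by logistic noise.*

**Theorem 5.** *Under the exponential race, for all $J,K\ge1$, the minimum distortion of a setwise loss is*

$$
\Bigl(1+\frac1J\Bigr)\sum_{i=2}^{J+1}\frac1i=\log J+O(1).
$$

*Both SetRank and BPR attain it.*

The proofs are in the Appendix. Three remarks delimit Theorems 4 and 5.

First, their upper bounds concern weak effects in the probes. They are not guarantees for arbitrary score matrices.

Second, the infinite scores hide the number of contested clicks from a loss that is told $J$. For SetRank and BPR these items drop out, and a probe is simply a smaller catalogue with all scores near zero.

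Third, the worst probes in Theorem 5 have few contested unobserved items. The error is smaller, but persists, when all scores are finite. For the probe $(J,K,\theta)$ with $J\ge2$ and small $\theta>0$, the proof shows that SetRank returns $\kappa_{J,K}\theta+o(\theta)$, where

$$
1+\frac{J-1}{2M}\le\kappa_{J,K}\le1+\frac{J-1}{2K}.
$$

## Overall Comparison

The table collects the optimal values. Each entry follows from the theorems above.

| Quantity | Pairwise | Setwise |
|---|---|---|
| Smallest $-\log(\text{total mass})$ at randomness $d\ge1$ | $d^2/4+O(d)$ | $(d-1)/2$ |
| Smallest distortion, best regular noise, $J,K\to\infty$ | $3/2$ | $\Lambda_*\approx1.2337$ |
| Smallest distortion, exponential race | $\log J+O(1)$ | exactly the same |

The experiments of Wang et al. use up to ten training clicks per user. At $J=10$, the distortion in Theorem 5 is about $2.22$. If no item has click probability above $0.1$, Theorem 2 gives $Z<10^{-5}$ at $J=10$ under every preference model.

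## Conclusion

For feedback given by the top $J$ items of a random ranking, we found the exact limit of setwise independence. For weak effects under regular exchangeable noise, with certain and impossible items allowed, we also found the limiting optimal distortion of a setwise loss. In both senses the setwise form can improve on the pairwise form but cannot remove its error. The improvement in distortion requires changing both SetRank's loss and its generative model.

## Appendix

### Proof of Theorem 1 and Theorem 2

For a fixed set $A$ of at most $J$ items, delete $A$ from the random ranking, without any conditioning. This gives a model with $J-|A|$ positive and $K$ unobserved items. Let $Z(A)$ be its total mass. A model with no positive items has $Z=1$ and $d=0$.

An item that beats $K$ others belongs to $S$. Hence $\Pr(j\succ O)\le\pi_j$ whenever $|O|=K$, and the click probabilities after deletion satisfy $\pi'_l\le\pi_l$.

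**Lemma 1.** *Let $s_1\succ\dots\succ s_J$ be the random top items, and let $A_t=\{s_1,\dots,s_t\}$. Then*

$$
JZ\le\mathbb E\sum_{t=1}^J\pi_{s_1}\cdots\pi_{s_{t-1}}\,Z(A_t). \tag{4}
$$

*Proof.* Writing each factor of $q(P)$ in turn as an expectation gives

$$
JZ=\mathbb E\sum_P\sum_{j\in P}\mathbf 1\{j\succ O\}\prod_{l\in P\setminus\{j\}}\Pr(l\succ O).
$$

Fix the ranking inside the expectation. The indicator equals one exactly when $j=s_t$ and $A_t\subseteq P$ for some $t\le J$. Bound the factors of $s_1,\dots,s_{t-1}$ by their click probabilities. The remaining factors, summed over $P\supseteq A_t$, give $Z(A_t)$. ∎

**Lemma 2.** *Let $y_1,\dots,y_J\in[0,1]$ and $B_t=\frac12\sum_{i\le t}(1-y_i^2)$. For $0\le x\le B_{J-1}$,*

$$
\sum_{t=1}^Jy_1\cdots y_{t-1}\,e^{\min\{x,B_t\}}\le1+2x+\sum_{i<J}y_i .
$$

*Proof.* The left side is convex in $x$ on each interval $[B_{k-1},B_k]$, and the right side is affine. It therefore suffices to take $x=B_k$ with $0\le k\le J-1$.

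Put $v_i=e^{(1-y_i^2)/2}$. The inequality $\delta-\delta^2/2\le\log(1+\delta)$ at $\delta=1-y_i$ gives $1\le v_i\le2-y_i$. Thus $U_t=\prod_{i\le t}y_iv_i\le1$. By telescoping $U_k$, the first $k+1$ terms sum to

$$
\sum_{t\le k}U_{t-1}v_t+U_k=1+\sum_{t\le k}U_{t-1}\bigl((1+y_t)v_t-1\bigr)\le1+\sum_{t\le k}(1+y_t-y_t^2).
$$

The last expression is $1+2B_k+\sum_{t\le k}y_t$. Each term with $t\ge k+2$ equals $U_ky_{k+1}\cdots y_{t-1}\le y_{t-1}$. Adding these bounds proves the lemma. ∎

*Proof of Theorem 1.* We use induction on $J$, starting from $J=0$. Lemma 1 immediately gives $Z\le1$. Suppose $d\ge1$, and put $x=(d-1)/2$ and $y_i=\pi_{s_i}$. Then

$$
2x=J-1-\sum_l\pi_l^2\le2B_{J-1}.
$$

The model with $A_t$ deleted has randomness

$$
d'\ge J-t-\sum_{l\notin A_t}\pi_l^2=d-2B_t .
$$

By induction, $Z(A_t)\le\min\{1,e^{B_t-x}\}=e^{-x}e^{\min\{x,B_t\}}$. Lemmas 1 and 2 now give

$$
JZ\le e^{-x}\Bigl(d+\mathbb E\sum_{l\in S}\pi_l\Bigr)=e^{-x}\Bigl(d+\sum_l\pi_l^2\Bigr)=Je^{-x}.
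$$

The two consequences follow from $\|p-q\|_1\ge1-Z$ and the log-sum inequality.

For sharpness, fix $\lambda>(d_0-1)/2$ and let $n$ be large. Take $J=n+1$, with $n$ favourite items and $n^2$ ordinary items, all with independent utilities. An ordinary utility is uniform on $[0,1]$. A favourite utility is uniform on $[1,2]$ with probability $1-\lambda/n$, and uniform on $[-1,0]$ otherwise. The click probabilities are $1-\lambda/n$ for favourites and $(1+\lambda)/n^2$ for ordinary items, so $d\to1+2\lambda>d_0$.

Each of the $n^2$ sets consisting of all favourites and one ordinary item has

$$
p(P)=q(P)=(1-\lambda/n)^n/n^2 .
$$

Together with the upper bound, this shows that both $\sum_P\min\{p(P),q(P)\}$ and $Z$ tend to $e^{-\lambda}$. Hence $\|p-q\|_1=1+Z-2\sum_P\min\{p(P),q(P)\}\to1-e^{-\lambda}$. Let $\lambda\downarrow(d_0-1)/2$. ∎

*Proof of Theorem 2.* (i) Clearly $p=q$ implies $Z=1$. If $Z=1$, each term in (4) equals one almost surely. The last term shows that $s_1,\dots,s_{J-1}$ lie in $T=\{l:\pi_l=1\}$ almost surely. Since $|T|\le J$, the set $T$ is either the top-$J$ set or the top-$(J-1)$ set.

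Conversely, if $S$ is deterministic, then $q(S)=1$. If the top-$(J-1)$ set is a fixed set $T$, then $q(T\cup\{l\})$ and $p(T\cup\{l\})$ both equal the probability that $l$ is the best item outside $T$. In either case these sets carry mass one, and $Z\le1$ forces $q=0$ elsewhere.

(ii) Let $z_n=\frac1{n!}\prod_{i=0}^{n-1}(1+i\epsilon)$. Iterating $nz_n=z_{n-1}+\epsilon(n-1)z_{n-1}$ gives $nz_n=\sum_{t=1}^n\epsilon^{t-1}z_{n-t}$. Lemma 1 then yields $Z\le z_J$ by induction.

For equality, take $r=1/\epsilon$ blocks of $J$ items, each with a fixed internal order, and arrange the blocks in uniformly random order. Every $\pi_l$ equals $\epsilon$. There are $\binom{J+r-1}{J}$ sets of size $J$ that are unions of initial segments of blocks, and each has $q(P)\ge r^{-J}$. Thus $Z\ge\binom{J+r-1}{J}r^{-J}=z_J$. ∎

### Proof of Theorem 3

*Proof.* Write $r_{jk}=\Pr(j\succ k)$. Form a tournament by orienting the pairs independently with these probabilities. At most one $J$-set beats its whole complement, so $Z_{\rm pair}\le1$. We may therefore assume $d\ge2\sqrt e$.

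Let $\mu(P)=\sum_{j\in P,\,k\notin P}r_{kj}$, and let $P_0$ attain its minimum $\mu$. Every item of $S\setminus P_0$ beats every item of $P_0\setminus S$. The triangle inequality gives $d\le2\,\mathbb E|P_0\setminus S|$. Hence

$$
\mu\ge\mathbb E|P_0\setminus S|^2\ge d^2/4 .
$$

For any $P$,

$$
q_{\rm pair}(P)=e^{-\mu(P)}\prod_{j\in P,\,k\notin P}r_{jk}e^{1-r_{jk}},
$$

and each factor in the product is at most $\min\{1,er_{jk}\}$. If $|P\setminus P_0|=t$, each of the $t!$ bijections $f:P\setminus P_0\to P_0\setminus P$ therefore gives

$$
q_{\rm pair}(P)\le e^{-\mu}e^t\prod_{j\in P\setminus P_0}r_{j,f(j)} .
$$

Average over $f$ and sum over $P$. Each matching of size $t$ between $P_0$ and its complement appears once, and their products sum to at most $\mu^t/t!$. Thus

$$
Z_{\rm pair}\le e^{-\mu}\sum_{t\ge0}\frac{(e\mu)^t}{(t!)^2}\le\exp\bigl(-\mu+2\sqrt{e\mu}\bigr).
$$

The exponent decreases for $\mu\ge e$, so we may substitute $d^2/4$ for $\mu$.

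For the lower bound, take disjoint sets $P_0,O_0$ of size $n=J=K$, and let $k=\lfloor d_0/2\rfloor+1$. Draw independent uniform $k$-subsets $A\subset P_0$ and $B\subset O_0$. Rank the items in the blocks $P_0\setminus A$, $B$, $A$, $O_0\setminus B$, in this order. As $n\to\infty$, we have $d=2k(1-k/n)\to2k>d_0$ and $q_{\rm pair}(P_0)=(1-k^2/n^2)^{n^2}\to e^{-k^2}$. ∎

### Proof of Theorem 4 and Theorem 5

We first eliminate the loss, and then optimize over the noise. Throughout, $m=a+b$.

**Lemma 3.** *For a regular noise law, the minimum distortions of setwise and pairwise losses are*

$$
\Lambda_{\rm set}=\max_{a,a',b}\frac{\kappa_{a,b}}{\kappa_{a',b}},\qquad \Lambda_{\rm pair}=\max_{a,a',b,b'}\frac{\kappa_{a,b}}{\kappa_{a',b'}} .
$$

*The loss (3) attains the first. SetRank and BPR both have distortion exactly $\Lambda_{\rm pair}$.*

*Proof.* Suppress the $K-b$ arguments equal to $-\infty$, and write $\rho=\rho_{a,b}(\theta)$ and $\omega=\omega_{a,b}(\theta)$. If the target is clicked, only its own term depends on $t$. Otherwise, the $a$ contested positive items contribute equal terms. Up to a constant in $t$, the expected loss is

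$$
\rho\,\ell(t;\mathbf 0_b)+(1-\rho)a\,\ell(0;t,\mathbf 0_{b-1})=(1-\rho)a\Bigl[\frac\omega b\,\ell(t;\mathbf 0_b)+\ell(0;t,\mathbf 0_{b-1})\Bigr].
$$

Its set of minimizers depends only on $(b,\omega)$. For a pairwise loss, the bracket is $\omega\ell_2(t,0)+\ell_2(0,t)$ plus a constant, so the minimizers depend only on $\omega$.

The functions $\omega_{a,b}$ are continuous near zero, and $\log\omega_{a,b}(\theta)=\kappa_{a,b}\theta+o(\theta)$. For small $\theta'>0$ we can therefore choose $\theta$ with

$$
\omega_{a,b}(\theta)=\omega_{a',b'}(\theta'),\qquad \theta/\theta'\to\kappa_{a',b'}/\kappa_{a,b}.
$$

These two probes have the same minimizers under every pairwise loss, and under every setwise loss if $b=b'$. This proves both lower bounds.

Differentiating the bracket shows that, for small $\theta$, SetRank and BPR have the unique minimizer $\log\omega$. For the loss (3), every contested positive item has $n_j=b$ when $|t|\le1$, so the unique minimizer is $(\log\omega)/\beta(b)$. Its slope at zero lies in $[1,\Lambda_{\rm set}]$. There are finitely many pairs $(a,b)$, so the upper bounds follow. ∎

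The next lemma is a differentiated form of the standard recurrence for exchangeable order statistics (David and Joshi 1968).

**Lemma 4.** *Put $h_{a,b}=\frac{m+1}m\kappa_{a,b}$. For regular noise, $a<J$ and $b<K$,*

$$
h_{a,b}=\frac{a+1}{m+2}\,h_{a+1,b}+\frac{b+1}{m+2}\,h_{a,b+1}. \tag{5}
$$

*If the noise is i.i.d. with distribution function $F$ and bounded density $f=F(1-F)\gamma(F)$, then it is regular and*

$$
h_{a,b}=\mathbb E\,\gamma(U),\qquad U\sim\mathrm{Beta}(b+1,a+1). \tag{6}
$$

*Proof.* Take the target and $m$ items of score zero, and let $Y$ count the items above the target. Then $\rho_{a,b+1}=\Pr(Y<a)$ and $\rho_{a+1,b}=\Pr(Y\le a)$. Deleting one of the $m$ items at random gives

$$
\rho_{a,b}=\Pr(Y<a)+\frac am\Pr(Y=a)=\frac am\rho_{a+1,b}+\frac bm\rho_{a,b+1}.
$$

Differentiate at zero and use $\rho'_{a,b}(0)=ab\,\kappa_{a,b}/m^2$ to obtain (5).

For i.i.d. noise, $\rho_{a,b}(\theta)=\mathbb E[1-F(W-\theta)]$, where $W$ is the $b$-th smallest of $m-1$ noise variables. Since $W$ has a density and $F$ is Lipschitz, dominated convergence gives $\rho'_{a,b}(0)=\mathbb Ef(W)\in(0,\infty)$. As $F(W)\sim\mathrm{Beta}(b,a)$, this equals $\frac{ab}{m(m+1)}\mathbb E\gamma(U)$, which is (6). ∎

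*Proof of Theorem 4(i).* Write $\Lambda=\Lambda_{\rm set}$ and scale the array so that $\kappa_{2,1}=1$. Equation (5) at $(1,1)$ and $(2,1)$ gives

$$
\kappa_{1,2}=\tfrac94\kappa_{1,1}-1\ge\tfrac9{4\Lambda}-1,\qquad \kappa_{2,2}=\tfrac83-\tfrac32\kappa_{3,1}\le\tfrac83-\tfrac3{2\Lambda}.
$$

Since $\kappa_{1,2}\le\Lambda\kappa_{2,2}$, we get $32\Lambda^2-6\Lambda-27\ge0$. Hence $\Lambda>1.017$. ∎

*Proof of Theorem 4(iii).* Let $n=\min\{J,K\}$. Iterating (5) expresses $h_{1,1}=\frac32\kappa_{1,1}$ as an average of the values $h_{a,b}$ with $a+b=n+1$. Therefore $\Lambda_{\rm pair}\ge\frac32\cdot\frac{n+1}{n+2}$. Logistic noise has $\gamma=1$, so $\kappa_{a,b}=m/(m+1)\in[2/3,1)$ and $\Lambda_{\rm pair}<3/2$. ∎

*Proof of Theorem 4(ii), upper bound.* Write $u=u_*$ and $c=c_*$. The noise (2) has $\gamma_*(v)=1+c\,\mathbf 1\{v>u\}$. By (6), its slopes are

$$
\kappa^*_{a,b}=\frac m{m+1}(1+c\,T_{a,b}),\qquad T_{a,b}=\Pr\bigl(\mathrm{Bin}(m+1,u)\le b\bigr).
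$$

In particular, $T_{a,1}=(1-u)^m(1+mu)$. The definition of $c(u)$ and equation (1) give

$$
\kappa^*_{8,1}=1,\qquad \kappa^*_{1,1}=1/\Lambda_*. \tag{7}
$$

We must show that $R=\kappa^*_{a,b}/\kappa^*_{a',b}\le1+c$. This is immediate if $a\le a'$. Suppose $a>a'$, and put $m'=a'+b$. Since $T_{a,b}\le T_{a',b}$, we have $R\le\frac m{m+1}\cdot\frac{m'+1}{m'}$. This is at most $6/5$ if $m'\ge5$. It is at most $16/13<1.233$ if $m'\ge3$ and $m\le12$. Three cases remain.

*Case $b=1$, $a'\le3$.* The inequality $\kappa^*_{a,1}\le1$ is equivalent to $c\,g_m\le1$, where $g_m=m(1-u)^m(1+mu)$. This sequence is log-concave. The inequalities $g_9\ge g_8$ and $g_9\ge g_{10}$ reduce to $81u^2\le1+8u$ and $100u^2\ge1+9u$, which hold on $[0.169,0.170]$. So $g_m\le g_9=1/c$, and the numerator of $R$ is at most one. The denominator is $1/\Lambda_*$ for $a'=1$. For $a'=2,3$, we have $T_{a',1}\ge1-10u^2>0.7$, so the denominator exceeds $\frac34(1+0.7c)>0.87>1/\Lambda_*$.

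*Case $b=2$, $m'=3$, $m\ge13$.* Here $T_{a,2}\le\Pr(\mathrm{Bin}(14,0.169)\le2)<0.58$ and $T_{1,2}\ge1-4u^3>0.98$. Using $c>0.233$,

$$
R\le\frac43\cdot\frac{1+0.58c}{1+0.98c}<1.233 .
$$

*Case $b\in\{2,3\}$, $m'=4$, $m\ge13$.* Here $T_{a,b}\le\Pr(\mathrm{Bin}(14,0.169)\le3)<0.81$ and $T_{a',b}\ge1-10u^3>0.95$. Thus

$$
R\le\frac54\cdot\frac{1+0.81c}{1+0.95c}<1.22 .
$$

Lemma 3 completes the proof. ∎

*Proof of Theorem 4(ii), lower bound.* Suppose that regular noise laws satisfy $\Lambda_{\rm set}\le\Lambda<\Lambda_*$ along a sequence with $J,K\to\infty$. Scale each array so that $h_{1,1}=1$. By (5) and positivity, each fixed entry is bounded along the sequence. A diagonal subsequence converges to an infinite nonnegative array that satisfies (5), $h_{1,1}=1$, and

$$
\kappa_{a,b}\le\Lambda\kappa_{a',b}\quad\text{for all }a,a',b. \tag{8}
$$

We represent this array by the classical Pólya urn argument (Blackwell and Kendall 1964). Let the state $(a,b)$ denote an urn with $a+1$ white and $b+1$ black balls, and start at $(1,1)$. The black fraction converges to $U\sim\mathrm{Beta}(2,2)$. Given $U$, the draws are i.i.d. Given the state $(a,b)$, the law of $U$ is $\mathrm{Beta}(b+1,a+1)$. By (5), the value of $h$ along the path is a nonnegative martingale.

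Put $r_b=\inf_a\kappa_{a,b}$. By (8),

$$
r_b\le h_{a,b}\le\frac{m+1}m\,\Lambda r_b. \tag{9}
$$

The path visits every value of $b$ almost surely, so optional stopping gives $r_b\le h_{1,1}=1$. The martingale is therefore bounded. Its limit is invariant under finite permutations of the draws. By the Hewitt–Savage zero-one law, applied conditionally on $U$, the limit is a function $\gamma(U)$. Taking conditional expectations shows that (6) holds with this $\gamma$.

Passing to the limit along the path in (9) gives $r\le\gamma\le\Lambda r$ almost everywhere, where $r=\limsup_br_b$. Since $h_{1,1}=1$, we have $r>0$. Rescale the array so that $1\le\gamma\le\Lambda$. Then

$$
\kappa_{a,1}=(a+1)^2\int_0^1v(1-v)^a\gamma(v)\,dv\ge\frac{a+1}{a+2}.
$$

Letting $a\to\infty$ in (8) gives $\kappa_{1,1}\ge1/\Lambda>1/\Lambda_*$.

We finish with a Neyman–Pearson comparison. Put $\tau=\frac{81}4(1-u_*)^7$, which exceeds $5$ and hence $\Lambda_*$. Then

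$$
\kappa_{8,1}-\tau\kappa_{1,1}=81\int_0^1v(1-v)\bigl[(1-v)^7-(1-u_*)^7\bigr]\gamma(v)\,dv .
$$

For $v<u_*$, the bracket is positive and $\gamma\ge1=\gamma_*$. For $v>u_*$, it is negative and $\gamma\le\Lambda_*=\gamma_*$. So the right side is at least its value at $\gamma_*$, which is $1-\tau/\Lambda_*$ by (7). Therefore

$$
\kappa_{8,1}\ge1+\tau\bigl(\kappa_{1,1}-1/\Lambda_*\bigr)\ge\Lambda_*\kappa_{1,1}>\Lambda\kappa_{1,1},
$$

which contradicts (8). ∎

*Proof of Theorem 5.* Let $w=e^\theta$. The target is unobserved when it loses the first $a$ draws of the race among the contested items. Hence

$$
1-\rho_{a,b}(\theta)=\prod_{i=b}^{m-1}\frac i{i+w},\qquad \omega_{a,b}(\theta)=\frac ba\Bigl[\prod_{i=b}^{m-1}\Bigl(1+\frac wi\Bigr)-1\Bigr].
$$

Differentiating at $\theta=0$ gives

$$
\kappa_{a,b}=\frac1a\sum_{i=1}^a\frac{a+b}{i+b}=1+\frac1a\sum_{i=1}^a\frac{a-i}{i+b}.
$$

This is at least one, equals one for $a=1$, and is nonincreasing in $b$. Moreover,

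$$
\kappa_{a+1,1}-\kappa_{a,1}=\frac{a-\sum_{i=2}^{a+1}1/i}{a(a+1)}>0 .
$$

Thus $\Lambda_{\rm set}=\Lambda_{\rm pair}=\kappa_{J,1}$, which is the stated value, and Lemma 3 applies. The bounds on $\kappa_{J,K}$ stated after the theorem follow from $K\le i+K\le M$. ∎
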